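# THE PRICE OF SPATIALLY UNBIASED SERVICE IN STOCHASTIC AND DYNAMIC VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much it can cost to give every location the same mean wait in the dynamic traveling repairman problem. Demand locations are i.i.d. with an arbitrary distribution on a cube of dimension at least two. Interarrival and on-site service times are i.i.d. with finite variances and are not both deterministic. In the plane, at load $\rho$, we show that spatially unbiased service multiplies the optimal system time by $O((1-\rho)^{-1/2})$, uniformly in the distribution, and that this order is attained. For a fixed distribution, unbiased service can raise the heavy traffic exponent itself. We determine both optimal system times to within polylogarithmic factors for every distribution, and express their upper exponents $\theta_B$ (biased) and $\theta_U$ (unbiased) through Rényi dimensions. In the plane the possible pairs are exactly those with $1\le\theta_B\le\theta_U\le1+\theta_B/2$.

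DYNAMIC TRAVELING REPAIRMAN PROBLEM; HEAVY TRAFFIC; FAIRNESS; RÉNYI DIMENSION

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 60K25; SECONDARY 60D05, 90B22, 28A80

## 1. Introduction

A fleet that serves a city and its countryside can lower its average response time by letting rural calls accumulate until a trip is worthwhile. A utility or a public agency may be required instead to offer the same response time everywhere. The cost of this requirement depends on how unevenly demand is spread, and demand is often uneven at many scales at once.

1.1. *The dynamic traveling repairman problem and spatial bias.* In the dynamic traveling repairman problem (DTRP) of Bertsimas and van Ryzin [3], [4], vehicles serve demands that arrive over time at random locations. The objective is the mean system time. A policy is *spatially unbiased* if a demand's mean wait does not depend on its location. Let $T_U^*$ and $T_B^*$ be the optimal system times with and without this constraint, and let $\rho$ be the on-site load.

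For a fixed positive Lipschitz density $f$ in the plane, it is shown in [4] that both times are of order $(1-\rho)^{-2}$. Up to constants, the coefficients are $(\int f^{1/2})^2$ and $(\int f^{2/3})^3$, and their ratio is unbounded as $f$ varies. Pavone et al. [13] later gave adaptive unbiased policies. Cachon et al. [7] obtained exponents between 1 and 2 for uniform demand by allowing service at a distance.

The comparison in [4] lets $\rho\to1$ before it varies $f$. It therefore leaves two questions, which to our knowledge have not been posed. How large can $T_U^*/T_B^*$ be at a given load? And can the two times grow at different rates for a single distribution?

1.2. *Overview and contribution.* We answer both questions for arbitrary distributions on a cube in $\mathbb R^d$, $d\ge2$, under the assumptions of Section 2. In the plane we prove that

$$T_U^*\le C\,\frac{\sqrt{T_B^*}}{1-\rho},\qquad\text{and hence}\qquad \frac{T_U^*}{T_B^*}\le \frac{C}{\sqrt{1-\rho}},$$

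where $C$ does not depend on the distribution. Both inequalities are sharp up to constants.

For a fixed distribution, let $\theta_U$ and $\theta_B$ be the upper growth exponents of the two times in $1/(1-\rho)$, and let $D(q)$ be the Rényi dimension of order $q$. Whenever they exceed 1, the exponents are the solutions of

$$\theta_U=D\Big(\frac{\theta_U-1}{\theta_U}\Big),\qquad \theta_B=D\Big(\frac{\theta_B}{\theta_B+1}\Big).\tag{1}$$

For a planar density $D\equiv2$, and the orders in (1) are the powers $\frac12$ and $\frac23$ of [4]. In general the exponents differ. For example, we construct evenly spread towns, the $j$th largest of which generates a share of order $j^{-3/2}$ of the demand, for which $\theta_B=1$ and $\theta_U=\frac32$.

Both equations have static antecedents. The second describes the quantization dimension, which was found for self-similar measures by Graf and Luschgy [8] and, as an upper dimension, for all compactly supported measures by Kesseböhmer et al. [9]. We borrow the adaptive dyadic partitions used in [9]. The first appears in the scaling theory of nearest-neighbor distances of Badii and Politi [2]. These works involve neither routing nor queueing.

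Sections 3 and 4 develop a lower bound and a family of policies. Section 5 combines them to obtain the optimal system time. Section 6 compares biased and unbiased service, and Section 7 shows that the comparison is tight.

## 2. Notation and definitions

2.1. *Problem definition.* The service region is $\mathcal A=[0,1]^d$, $d\ge2$. There are $m$ vehicles, with speed at most $v$. At time 0 the system is empty and the vehicles are at a depot at the origin. Demand $i$ arrives at time $a_i=(U_1+\dots+U_i)/\lambda$, at location $X_i$, and needs on-site service time $s_i$. We assume the following.

1. $(U_i)$, $(X_i)$ and $(s_i)$ are independent i.i.d. sequences.
2. The law $\mu$ of $X_i$ is any Borel probability measure on $\mathcal A$.
3. $E[U_i]=1$ and $E[s_i]=\bar s>0$. The two variances are finite and not both zero.
4. The load $\rho=\lambda\bar s/m$ lies in $[\frac12,1)$ and is varied through $\lambda$.

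Write $\varepsilon=1-\rho$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$, $m$, $v$ and the laws of $U_i$ and $s_i$.

A vehicle serves one demand at a time, at its location and without interruption. A policy may be randomized and may depend on $\mu$ and $\lambda$. It knows neither future arrivals nor the service time of a demand whose service has not begun. We do not impose conditions P1–P3 of [4], so vehicles may follow any paths and the bias need not be bounded.

2.2. *Biased and unbiased costs.* Let $\tau_i$ be the system time of demand $i$. For $\mu(S)>0$ put

$$T(S;N)=\frac1N\sum_{i\le N}E[\tau_i\mid X_i\in S].$$

The *mean system time* is $\limsup_N T(\mathcal A;N)$, and we consider only policies for which it is finite. A policy is *unbiased* if $T(S;N)-T(\mathcal A;N)\to0$ for every such $S$. Then $T_B^*$ is the infimum of the mean system time over all policies, and $T_U^*$ is its infimum over unbiased policies.

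It is convenient to treat these as the ends of one scale. For $1\le p<\infty$, the *$p$-cost* of a policy is

$$\sup\ \limsup_N\Big(\sum_j\mu(S_j)\,T(S_j;N)^p\Big)^{1/p},$$

where the supremum is over finite families of disjoint sets of positive measure. In steady state this is the $L^p(\mu)$ norm of the local mean system time. (Norms of waiting times are used to design policies in [5].) Let $T_p^*$ be the infimum of the $p$-cost, so that $T_1^*=T_B^*$, and define $T_\infty^*=T_U^*$. Note that $T_p^*\ge T_B^*$ for all $p$. Throughout,

$$u=1/p\in[0,1],\qquad \kappa=1/(1+u).$$

2.3. *A travel cost for subsets.* For $n\ge1$, a mass $y\in(0,1]$ and a distance $r\in(0,1]$, define

$$\varphi_n(y,r)=\min\{yr,\ y^{1-\kappa}(r/n)^{\kappa}\}=yr\min\{1,(nyr^u)^{-\kappa}\},\qquad w_n(y,r)=\frac r{\varphi_n(y,r)}.$$

Thus $\varphi_n$ is the travel per arrival when a trip of length $r$ is made once every $w_n$ arrivals. Call $(y,r)$ *heavy* if $nyr^u\ge1$, and *light* otherwise. For a light pair there is one trip per demand. For a heavy pair with $p=1$, the period $w_n$ follows the square-root rule for polling [6].

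The function $\varphi_n$ is concave and non-decreasing in $y$. Direct substitution gives

$$\varphi_n\le n^{-\kappa},\qquad w_n\ge1/y,\tag{2}$$

$$\varphi_n\le y\,(w_n/n)^p\quad(p<\infty),\qquad\qquad w_n\ge n\quad(p=\infty),\tag{3}$$

with equality in (3) for heavy pairs.

Partition $\mathcal A$ into nested dyadic cubes, half-open except on the upper faces of $\mathcal A$. Let $\mathcal D_k$ be the set of cubes $Q$ with side $\ell_Q=2^{-k}$ and $\mu(Q)>0$. We call $Q$ heavy if $(\mu(Q),\ell_Q)$ is heavy. The cube $\mathcal A$ is heavy, as is every ancestor of a heavy cube. Put

$$F_k(n)=\sum_{Q\in\mathcal D_k}\varphi_n(\mu(Q),\ell_Q),\qquad F(n)=\sum_{k\ge0}F_k(n).$$

Since $F_0(n)=n^{-\kappa}$ and $F_k(n)\le2^{-k}$, the function $F$ decreases continuously and strictly from $F(1)\ge1$ to $0$.

## 3. Heavy traffic lower bounds

3.1. *Preliminary lemmas.* The first lemma is the familiar bound for a queue without travel.

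**Lemma 1.** *$T_B^*\ge c/\varepsilon$.*

*Proof.* Let $b_k\ge a_k$ be the time at which the $k$th service begins, and let $s_k'$ be its length. Service times are unknown until they begin, so the $s'_k$ are i.i.d. and independent of the arrivals. Let $K=\lceil\varepsilon^{-2}\rceil$. At most $m$ of the services $h,\dots,h+K-1$ are unfinished at time $b_{h+K}$. Hence

$$b_{h+K}-a_{h+K}\ge\sum_{k=h}^{h+K-1}\Big(\frac{s_k'}m-\frac{U_{k+1}}\lambda\Big)-\max_{h\le k<h+K}s_k'.$$

The law of the right-hand side does not depend on $h$, and each summand has mean $-\varepsilon/\lambda$. As $\varepsilon\to0$, $\varepsilon$ times the sum converges to a non-degenerate normal law, while $\varepsilon$ times the maximum tends to 0 in probability. So for small $\varepsilon$ we have $E[b_k-a_k]\ge c/\varepsilon$ for all $k>K$. Now use $\sum_{i\le N}\tau_i\ge\sum_{k\le N}(b_k-a_k)$. For the remaining $\varepsilon$, use $T_B^*\ge\bar s$. ∎

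A finite family of pairs $(S_j,r_j)$, with $\mu(S_j)>0$ and $0<r_j\le1$, is *separated* if $\operatorname{dist}(S_j,S_k)\ge r_j$ whenever $k\ne j$. The next lemma counts the visits needed in windows of time. A related count, with one window length and uniform demand, is used in [7].

**Lemma 2.** *Let $(S_j,r_j)$ be separated, and let $t_j\ge1/\mu(S_j)$. Suppose that under some policy there are infinitely many $N$ for which $T(S_j;N)\le t_j$ for all $j$. Then, after at most $64m$ indices are discarded,*

$$\sum_j r_j/t_j\le C\varepsilon.$$

*Proof.* Let $N\to\infty$ through these values and put $H=N/(2\lambda)$, so that $P(a_N>H)\to1$.

*Step 1: available travel.* Fix $0<\eta<\frac12$. With probability tending to 1, the first $\lfloor(1-2\eta)\lambda H\rfloor$ demands arrive by time $(1-\eta)H$. By Markov's inequality, the expected number of them with $\tau_i\ge\eta H$ is $O(1)$. So the expected number unfinished at time $H$ is $o(H)$, and by the Cauchy–Schwarz inequality so is their expected service requirement. As $\eta$ is arbitrary, the expected on-site time in $[0,H]$ is at least $m\rho H-o(H)$. The expected distance traveled is therefore at most $mv\varepsilon H+o(H)$.

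*Step 2: required visits.* Fix $j$ and write $t=t_j\ge1$ and $y=\mu(S_j)$. By Lorden's inequality [11], the mean time from any instant $z$ to the next arrival is at most $E[U_1^2]/\lambda$. Hence, for a constant $K_1$, the interval $(z,z+K_1t]$ contains at least $\lceil t\rceil$ arrivals with probability at least $\frac12$.

Call $z$ *rich* if at least $ty/2$ demands arrive to $S_j$ in this interval. By the Paley–Zygmund inequality, a binomial variable with mean at least 1 reaches half its mean with probability at least $\frac18$. So $z$ is rich with probability at least $\frac1{16}$.

Put $K_2=128\lambda K_1$ and $K=K_1+K_2\le C$. Call $z$ *covered* if a service in $S_j$ begins in $(z,z+Kt]$. If $z$ is rich and not covered, the demands arriving to $S_j$ in $(z,z+K_1t]$ have total system time at least $K_2t^2y/2$. Let $V$ be the Lebesgue measure of the set of such $z$ in $[0,H-K_1t]$. Integrating over $z$ gives

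$$\tfrac12K_2t^2y\,E[V;\,a_N>H]\le K_1t\sum_{i\le N}E[\tau_i;\,X_i\in S_j]\le K_1Nyt^2 .$$

Thus $E[V]\le H/32+o(H)$. The covered instants in $[0,H]$ therefore have expected measure at least $H/32-o(H)$.

*Step 3: required travel.* Say that a vehicle *holds* $j$ if the last service it began in $\bigcup_kS_k$ was in $S_j$. An *entry* to $j$ is the start of a service in $S_j$ by a vehicle that does not hold $j$. Within $[0,H]$, let $h_j$ be the time for which some vehicle holds $j$, and let $e_j$ be the number of entries to $j$. If $z$ is covered, then either $j$ is held at $z$ or an entry occurs in $(z,z+Kt_j]$. Hence

$$E[h_j]+Kt_jE[e_j]\ge H/32-o(H).$$

Since $\sum_jh_j\le mH$, at most $64m$ indices have $E[h_j]>H/64$. Along a subsequence these indices are fixed, and we discard them. For the others, $E[e_j]\ge(H/64-o(H))/(Kt_j)$.

Apart from each vehicle's first entry, an entry to $j$ follows travel of at least $r_j$ since that vehicle's previous service in $\bigcup_kS_k$. These trips do not overlap, so $\sum_jr_je_j$ is at most $m$ plus the distance traveled. Comparison with Step 1 proves the lemma. ∎

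3.2. *A lower bound for all costs.* Put $n^*=\max\{1,T_p^*/\varepsilon^u\}$. By Lemma 1,

$$c\,\varepsilon^{-1-u}\le n^*\le C\,T_p^*/\varepsilon^u.\tag{4}$$

**Proposition 1.** *If $1\le p\le\infty$ and $n\ge n^*$, then every separated family satisfies*

$$\sum_j\varphi_n(\mu(S_j),r_j)\le C\varepsilon .$$

*In particular, for a constant $C_1$,*

$$F_k(n)\le C_1\varepsilon\qquad\text{for all }k\ge0.\tag{5}$$

*Proof.* Take a policy, unbiased if $p=\infty$, with cost less than $2n\varepsilon^u$. Choose a subsequence along which each $T(S_j;N)$ has a limit $b_j$. Write $\varphi_j$ and $w_j$ for the values of $\varphi_n$ and $w_n$ at $(\mu(S_j),r_j)$, and call $j$ *slow* if $b_j\ge2w_j$.

If $p=\infty$, no index is slow, since $b_j<2n\le2w_j$. If $p<\infty$, then (3) gives

$$\sum_{j\text{ slow}}\varphi_j\le\sum_j\mu(S_j)\Big(\frac{b_j}{2n}\Big)^p\le\varepsilon .$$

By (2), Lemma 2 applies to the other indices with $t_j=2w_j$. Those it retains contribute at most $C\varepsilon$. Those it discards contribute at most $64mn^{-\kappa}\le C\varepsilon$, by (2) and (4).

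For (5), sort the cubes of $\mathcal D_k$ by the parities of their $d$ integer coordinates. This gives $2^d$ separated families with $r_j=2^{-k}$. ∎

## 4. Heavy traffic policies

4.1. *Policies built from plans.* A *plan* is a finite Borel partition of $\mathcal A$ into classes $\mathcal A_j$, together with a period $w_j\ge1$ and a closed polygonal route $\Gamma_j\subset\mathcal A$ through the depot for each class. Let $L_j$ be the length of $\Gamma_j$. For $x\in\mathcal A_j$ put $w(x)=w_j$ and $\Delta(x)=\operatorname{dist}(x,\Gamma_j)$. The *travel* of the plan is

$$\Lambda=\sum_j\frac{L_j}{w_j}+\int\Delta\,d\mu .$$

In both policies below, arrivals are dealt to the vehicles in rotation and each vehicle works alone. The first is a version of the set-forming policies of [4].

**The class policy.** Collect the demands of class $j$ into sets of size $n_j=\lceil\mu(\mathcal A_j)w_j\rceil$. Serve completed sets in order of completion, each by a shortest tour from the depot.

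The second policy, for plans with one class, is designed to be exactly unbiased. Service by excursions from a fixed route goes back to Altman and Levy [1], and a random direction of travel is used in [7]. The second round cancels the remaining dependence on location.

**The two-round policy.** Collect sets of size $n_1=\lceil w_1\rceil+\lceil2\sqrt d/(v\bar s)\rceil$ and serve them in order of completion. For each set, drive around $\Gamma_1$ twice, choosing the direction of each round by a fair coin. Serve each demand by an out-and-back excursion from a nearest point of $\Gamma_1$, breaking ties so that reversing the direction reverses the order of service. A demand at $x$ is independently assigned to the second round with probability

$$\pi(x)=\frac{\sqrt d-\Delta(x)}{vR},\qquad\text{where}\quad R=\frac{L_1}v+\frac{n_1-1}2\Big(\bar s+\frac2v\int\Delta\,d\mu\Big),$$

and otherwise to the first. The choice of $n_1$ ensures that $0\le\pi\le1$.

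**Lemma 3.** *Let $c_0=\min\{1,v\bar s/8\}$. If $\Lambda\le c_0\varepsilon$, then under either policy*

$$E[\tau_i\mid X_i=x]\le C\Big(w(x)+\int w\,d\mu+\frac1\varepsilon\Big)\tag{6}$$

*for all $i$ and $\mu$-almost all $x$. The two-round policy is unbiased.*

*Proof.* Consider one vehicle and renumber its demands. Its interarrival times have bounded variance and mean $\bar a=\bar s/\rho$. With $\eta=\bar s\varepsilon/4$, we have $\bar a\ge\bar s+4\eta$.

For $x\in\mathcal A_j$, define a travel allowance $\xi(x)=(2\Delta(x)+\min\{L_j/n_j,2\sqrt d\})/v$ under the class policy, and $\xi(x)=2(\Delta(x)+L_1/n_1)/v$ under the two-round policy. The travel time for a set is at most the sum of its allowances. For the class policy this follows by comparing the shortest tour with $\Gamma_j$ plus excursions, and with separate trips from the depot. In both cases $\xi\le\bar\xi:=4\sqrt d/v$ and $\int\xi\,d\mu\le2\Lambda/v\le\eta$. The number of demands in incomplete sets never exceeds $B=\sum_j(n_j-1)\le\int w\,d\mu+C$, the sum being over classes of positive measure.

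Let $i'\ge i$ be the arrival that completes the set of demand $i$. It is determined by the locations, and $E[i'-i\mid X_i=x]\le w(x)+C$. List the demands in the sets completed by arrivals $1,\dots,i'$, in order of completion and then of arrival. Define

$$\begin{aligned}
M_1&=\max_{k\ge0}\sum_{\text{last $k$ demands $l$ in the list}}(s_l-\bar s-\eta),\\
M_2&=\max_{1\le h\le i'}\big[(\bar a-\eta)(i'-h)-(a_{i'}-a_h)\big],\\
M_3(k)&=\max_{0\le h\le k}\sum_{h<l\le k}(\xi(X_l)-2\eta).
\end{aligned}$$

Let $h\le i'$ be the last arrival that completed a set and found the vehicle idle. From time $a_h$ the vehicle works without pause on the sets completed by arrivals $h,\dots,i'$. These sets form a final segment of the list, and they contain at most $B$ demands with index below $h$. So the time from $a_{i'}$ until they are finished is at most

$$\big[M_1+(\bar s+\eta)(B+1+i'-h)\big]+\big[M_3(i')+2\eta(i'-h)+(B+1)\bar\xi\big]+\big[M_2-(\bar a-\eta)(i'-h)\big].$$

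The coefficient of $i'-h$ is non-positive. Also $M_3(i')\le M_3(i-1)+(i'-i+1)\bar\xi$. Therefore

$$\tau_i\le(a_{i'}-a_i)+M_1+M_2+M_3(i-1)+C(B+1+i'-i).$$

By Kingman's bound [10], a random walk whose steps have mean at most $-\eta$ and variance $\sigma^2$ has expected maximum at most $\sigma^2/2\eta$. Apply this to $M_1$ and $M_2$ conditionally on all locations, and to $M_3(i-1)$, which is independent of $X_i$. Since $E[a_{i'}-a_i\mid X_i]=\bar aE[i'-i\mid X_i]$, we obtain (6).

It remains to show that the two-round policy is unbiased. The time from $a_i$ until work begins on the set of $i$ is independent of $X_i$. Let $R_1$ and $R_2$ be the durations of the two rounds with demand $i$ left out. They are independent of $X_i$ and of its assignment, and $E[R_1+R_2]=2R$. Averaged over the direction of travel, the further wait of demand $i$ is $R_1/2+\Delta(X_i)/v$ if it is in the first round, and $R_1+R_2/2+\Delta(X_i)/v$ if it is in the second. Given $X_i=x$, its mean is

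$$\tfrac12E[R_1]+\pi(x)R+\Delta(x)/v=\tfrac12E[R_1]+\sqrt d/v ,$$

which does not depend on $x$. ∎

4.2. *Plans built from hierarchies.* A *hierarchy* with ratio $\zeta>0$ is a rooted tree of Borel sets $Q\subset\mathcal A$ of positive measure, with sizes $\ell_Q$, such that:

- the root has measure 1 and size 1;
- each node has finitely many children, which are disjoint subsets carrying all of its mass;
- $\operatorname{diam}Q\le\sqrt d\,\ell_Q$;
- the ratio of a child's size to its parent's lies in $[\zeta,1-\zeta]$.

The dyadic cubes are an example.

**Proposition 2.** *Suppose that $n\ge1$ and that a hierarchy satisfies*

$$G:=\sum_Q\varphi_n(\mu(Q),\ell_Q)\le\frac{c_0\zeta}{6\sqrt d}\,\varepsilon .$$

*Then $T_p^*\le Cn\varepsilon^u$.*

*Proof.* Call $Q$ *active* if $(\mu(Q),\ell_Q)$ is heavy and $\ell_Q\ge G$. The active nodes form a finite subtree containing the root. For almost every $x$, let $Q(x)$ be the last active node containing $x$, and let $Q'(x)$ be its child containing $x$. This child is either light or of size less than $G$, so $\int\ell_{Q'(x)}\,d\mu\le2G$.

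Put $w_Q=w_n(\mu(Q),\ell_Q)$. Let $w(x)$ be the smallest power of 2 that is at least $w_Q$ for every active $Q\ni x$. The classes are the level sets of $w$.

Choose a point in each active node and join it to the point of its parent, or to the depot in the case of the root. The segment for $Q$ has length at most $\sqrt d\,\ell_Q/\zeta$. The route of the class $\{w=2^j\}$ traverses twice the segments of all active nodes that meet the class. These nodes have $w_Q\le2^j$. Hence

$$\Lambda\le\frac{2\sqrt d}\zeta\sum_{Q\text{ active}}\ell_Q\sum_{j:\,2^j\ge w_Q}2^{-j}+\frac{\sqrt d}\zeta\int\ell_{Q'(x)}\,d\mu\le\frac{6\sqrt d}\zeta\,G\le c_0\varepsilon .$$

If $p<\infty$, equality in (3) gives

$$\int w^p\,d\mu\le2^p\sum_{Q\text{ active}}\mu(Q)w_Q^p\le(2n)^pG.$$

If $p=\infty$, there is a single class, with $w<2n$, and we use the two-round policy. In either case $\|w\|_{L^p(\mu)}\le2n\varepsilon^u$. The root term of $G$ shows that $n^{-\kappa}\le\varepsilon$, that is, $1/\varepsilon\le n\varepsilon^u$. Lemma 3 and Jensen's inequality complete the proof. ∎

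## 5. The optimal system time for arbitrary demand

5.1. *A formula valid for every distribution.* Let $n(\varepsilon)$ be the solution of $F(n)=\varepsilon$, and put $\Phi_p=\varepsilon^un(\varepsilon)$. In the unbiased and biased cases, $\Phi_\infty$ and $\Phi_1$ are the solutions of

$$\sum_Q\ell_Q\min\Big\{\mu(Q),\frac1{\Phi_\infty}\Big\}=\varepsilon,\qquad\sum_Q\min\Big\{\mu(Q)\ell_Q,\sqrt{\frac{\varepsilon\,\mu(Q)\ell_Q}{\Phi_1}}\Big\}=\varepsilon ,$$

where the sums run over all dyadic cubes. To compare $\Phi_p$ with $T_p^*$, we need to know that $F$ decreases at a definite rate.

**Lemma 4.** *For $K,n\ge1$, we have $F(Kn)\le CK^{-1/(d+u)}F(n)$.*

*Proof.* Put $\omega=1/(d+u)\le\kappa$, and let heavy and light refer to the parameter $n$. In passing from $n$ to $Kn$, the term of a heavy cube is multiplied by $K^{-\kappa}\le K^{-\omega}$.

Every other cube lies in a maximal light cube. Let this have mass $y$ and side $\ell$, and put $g=ny\ell^u<1$. By concavity, it and its descendants contribute to $F(Kn)$ at most

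$$\sum_{j\ge0}2^{dj}\varphi_{Kn}(2^{-dj}y,2^{-j}\ell)=y\ell\sum_{j\ge0}\min\{2^{-j},(Kg)^{-\kappa}2^{j(d-1)\kappa}\}\le Cy\ell(Kg)^{-\omega}.$$

The last step sums two geometric series that meet at $2^j=(Kg)^\omega$, using $(d-1)\kappa\ge\frac12$. Now $y\ell g^{-\omega}=g^{1-\omega}\ell^{1-u}/n\le\ell^{1-u}/n$. The parent $Q$ is heavy, so $\varphi_n(\mu(Q),\ell_Q)\ge\ell_Q^{1-u}/n\ge\ell^{1-u}/n$. Each parent has at most $2^d$ children, and the lemma follows. ∎

**Theorem 1.** *For every $\mu$, every $p\in[1,\infty]$ and every $\rho\in[\frac12,1)$,*

$$\frac{c\,\Phi_p}{(\log(1/\varepsilon))^{d+u}}\le T_p^*\le C\,\Phi_p .$$

*Proof.* By Lemma 4, Proposition 2 applies to the dyadic cubes with $n=Cn(\varepsilon)$. This gives the upper bound.

By (5), $F_k(n^*)\le\min\{C_1\varepsilon,2^{-k}\}$, so $F(n^*)\le C\varepsilon\log(1/\varepsilon)$. Lemma 4 then gives $n(\varepsilon)\le C(\log(1/\varepsilon))^{d+u}n^*$, and (4) gives the lower bound. ∎

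*Remark.* Some logarithmic factor is needed with this formula. If $\mu$ is uniform on an edge of $\mathcal A$ through the depot, then $T_U^*$ has order $\varepsilon^{-1}$ by Lemmas 1 and 3, while $\Phi_\infty$ has order $\varepsilon^{-1}\log(1/\varepsilon)$.

5.2. *Heavy traffic exponents.* For the rest of this section $\mu$ is fixed, and constants may depend on it and on the exponents involved. Define

$$\theta_p=\limsup_{\rho\to1}\frac{\log T_p^*}{\log(1/\varepsilon)},\qquad\theta_B=\theta_1,\qquad\theta_U=\theta_\infty .$$

The (upper) Rényi dimension of order $q\in(0,1)$ is

$$D(q)=\limsup_{k\to\infty}\frac{\log_2\sum_{Q\in\mathcal D_k}\mu(Q)^q}{(1-q)k}\in[0,d].$$

It is non-increasing in $q$, as Rényi entropies are. It is continuous because $(1-q)D(q)$ is convex.

**Theorem 2.** *For every $\mu$ and every $p\in[1,\infty]$,*

$$\theta_p=\inf\Big\{\theta>1:\ D\Big(1-\frac1{\theta+u}\Big)\le\theta\Big\}.$$

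*In particular, $\theta_U$ and $\theta_B$ are the unique solutions of their equations in (1) whenever they exceed 1.*

*Proof.* For $\theta>1$ put $t=1/(\theta+u)<\kappa$ and $g_Q=\mu(Q)\ell_Q^u$. Then

$$\mu(Q)\ell_Q\,g_Q^{-t}=\mu(Q)^{1-t}\ell_Q^{\theta t}.\tag{7}$$

Suppose that $\theta$ exceeds the infimum. By monotonicity $D(1-t)<\theta$, so the sum $Z$ of (7) over all cubes is finite. Since $\min\{1,x^{-\kappa}\}\le x^{-t}$, we get $F(n)\le Zn^{-t}$. Theorem 1 now gives $T_p^*\le C\varepsilon^{u-1/t}=C\varepsilon^{-\theta}$.

Conversely, suppose that $\theta>\theta_p$. Then $\theta>1$ by Lemma 1. For large $n$, consider the load with $\varepsilon=n^{-t}$. At this load $T_p^*\le\varepsilon^{-\theta}=n\varepsilon^u$, so (5) gives $F_k(n)\le Cn^{-t}$ for all $k$. As $F_k\le1$, this extends to all $n\ge1$ with a larger $C$.

Taking $n=2^j$, we see that the cubes of $\mathcal D_k$ with $2^{-j-1}<g_Q\le2^{-j}$ contribute at most $C$ to the sum of (7). The cubes with $\mu(Q)^{1-t}\ge2^{-dk}$ involve only $O(k+1)$ values of $j$. The others contribute at most 1 to $\sum\mu(Q)^{1-t}$. Hence

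$$\sum_{Q\in\mathcal D_k}\mu(Q)^{1-t}\le C(k+1)2^{k\theta t},$$

and so $D(1-t)\le\theta$. ∎

*Remark.* By [9, Theorem 1.1], the upper quantization dimension of order 1 equals $q_1/(1-q_1)$, where $q_1=\inf\{q>0:(1-q)D(q)<q\}$. So $\theta_B$ is the larger of 1 and this dimension.

5.3. *Self-similar demand.* Let $f_1,\dots,f_M$, $M\ge2$, be contracting similarities with ratios $r_i$ and attractor $\mathcal K\subset\mathcal A$. Assume the open set condition: there is a non-empty open set $O$ whose images $f_i(O)$ are disjoint subsets of $O$. Let $\mu=\sum_i\pi_i\,\mu\circ f_i^{-1}$, where the $\pi_i$ are positive and sum to 1. Let $t>0$ be the unique solution of

$$\sum_i\pi_ir_i\,(\pi_ir_i^u)^{-t}=1,\tag{8}$$

and put $\theta=1/t-u$.

**Theorem 3.** *For such $\mu$, we have $\theta_p=\max\{1,\theta\}$. If $\theta>1$, then $T_p^*=\Theta((1-\rho)^{-\theta})$. If $\sum_ir_i>1$, then $\theta_B<\theta_U$ unless there is a $b$ with $\pi_i=r_i^b$ for all $i$.*

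*Proof.* By Schief's theorem [12], $O$ can be chosen to meet $\mathcal K$. For a word $I$, let $f_I$ be the corresponding composition, let $\pi_I$ and $r_I$ be the corresponding products, and put $g_I=\pi_Ir_I^u$. There is a word $J$ such that $f_J(\mathcal K)$ lies in $O$, at distance at least some $\eta\in(0,1]$ from its complement. Almost every infinite word contains $J$, so $\mu(O)=1$. It follows that the sets $f_I(O\cap\mathcal K)$ form a hierarchy with masses $\pi_I$ and sizes $r_I$.

By (8), the weights $\pi_Ir_Ig_I^{-t}$ sum to at most 1 over any antichain of words, and to exactly 1 over a finite maximal antichain. The words with $2^{-j-1}<g_I\le2^{-j}$ form a bounded number of antichains. Hence the sum in Proposition 2 satisfies

$$G\le C\sum_{j\ge0}2^{-jt}\min\{1,(n2^{-j})^{-\kappa}\}.$$

If $\theta>1$, then $t<\kappa$ and $G\le Cn^{-t}$, so $T_p^*\le C\varepsilon^{-\theta}$. Otherwise $G=O(n^{-t'})$ for every $t'<\kappa$, and so $\theta_p=1$.

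For the lower bound, take the minimal words $I$ with $n^*g_I<1$. They form a finite maximal antichain and have $g_I\ge c/n^*$. The pairs $(f_If_J(\mathcal K),\eta r_I)$ are separated, with masses at least $\pi_J\pi_I$. Proposition 1 gives

$$C\varepsilon\ge\sum_I\pi_Ir_I\ge c\,(n^*)^{-t},$$

and hence $T_p^*\ge c\,\varepsilon^{-\theta}$ by (4).

Finally, suppose that $\sum_ir_i>1$. Then $t<1$ when $u=0$, so $\theta_U>1$. With $y_i=r_i^{\theta_U}/\pi_i$, equation (8) for $u=0$ reads $\sum_i\pi_iy_i^{1/\theta_U}=1$. Unless all $y_i$ equal 1, Jensen's inequality gives $\sum_i\pi_iy_i^{1/(\theta_U+1)}<1$. This sum is the left-hand side of (8) at $u=1$ and $t=1/(\theta_U+1)$. That side increases with $t$, so $\theta_B<\theta_U$. ∎

*Remark.* Suppose that every dyadic square divides its demand among its quadrants in the proportions $7:1:1:1$. Then $\theta_B\approx1.60$ and $\theta_U\approx1.73$.

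## 6. Relationship between biased and unbiased system times

We now bound the price of unbiased service. Constants are again independent of $\mu$, and no logarithm is lost.

**Theorem 4.** *For every $\mu$ and every $\rho\in[\frac12,1)$,*

$$T_U^*\le C\,\frac{(T_B^*)^{1-1/d}}{1-\rho}\qquad\text{and}\qquad\frac{T_U^*}{T_B^*}\le\frac C{(1-\rho)^{1-1/d}}.$$

*Proof.* The second bound follows from the first and Lemma 1. For the first, put $T=\max\{1,T_B^*\}\le CT_B^*$, and take $p=1$ and $n=T/\varepsilon$.

Let $\mathcal H_k$ be the set of heavy cubes in $\mathcal D_k$. It is empty when $2^k>n$. A heavy cube contributes at least $1/n$ to $F_k(n)$, and a light one contributes $2^{-k}\mu(Q)$. So (5) gives

$$|\mathcal H_k|\le\min\{2^{dk},C_1T\},\qquad\mu\Big(\mathcal A\setminus\bigcup\mathcal H_k\Big)\le C_1\varepsilon2^k.\tag{9}$$

Let $k_0=\lfloor d^{-1}\log_2T\rfloor$ and $b_k=b(1+|k-k_0|)^2$, where $b$ is a positive integer to be chosen. Cut each cube of $\mathcal H_k$ into $b_k^d$ equal closed cubes, and form the network of all their edges, over all $k$. Each cube of $\mathcal H_k$ with $k\ge1$ shares a corner with its parent, which is heavy. So the network is connected and contains the depot. Let $\Gamma$ traverse each of its edges twice.

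By (9), the points whose last heavy cube has level $k$ have mass at most $C_1\varepsilon2^{k+1}$. They lie within $\sqrt d\,2^{-k}/b_k$ of $\Gamma$. Therefore

$$\int\operatorname{dist}(x,\Gamma)\,d\mu\le C\varepsilon\sum_k\frac1{b_k}\le\frac{c_0\varepsilon}2$$

once $b$ is a large enough constant.

Also by (9), and because $d\ge2$, we have $2^{-k}|\mathcal H_k|\le CT^{1-1/d}2^{-|k-k_0|}$. So $\Gamma$ has length

$$L\le2\sum_kd\,(b_k+1)^{d-1}2^{-k}|\mathcal H_k|\le CT^{1-1/d}.$$

The plan with one class, route $\Gamma$ and period $2L/(c_0\varepsilon)$ has $\Lambda\le c_0\varepsilon$. By Lemma 3, its two-round policy is unbiased and has mean system time at most $CT^{1-1/d}/\varepsilon$. ∎

*Remark.* For a fixed density on the square and $\rho\to1$, the first bound corresponds to Hölder's inequality $(\int f^{1/2})^2\le(\int f^{2/3})^{3/2}$. The limits in [4] are not uniform in $f$, however, so they do not give the bound at a fixed load.

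*Remark.* Up to logarithmic factors, unbiased service benefits no location. Take the plans used in Theorem 1 for $p=1$ and $p=\infty$, with $c_0$ halved, and assign each location to the plan that gives it the shorter period. The combined plan has $\Lambda\le c_0\varepsilon$. By (6), its class policy has mean system time at most $C\Phi_1$, and its conditional mean system time is at most $C\Phi_\infty$ at almost every location.

## 7. On the tightness of the comparison

7.1. *The worst distribution at a given load.* We use a version of the two-region example of [4], with parameters tuned to the load.

**Theorem 5.** *Let $\varepsilon^{1-1/d}\le\delta\le1$. Suppose that $\mu$ spreads mass $\delta$ uniformly over $\mathcal A$ and places the rest within distance $c_0\varepsilon/3$ of the depot. Then, with constants independent of $\mu$, $\delta$ and $\rho$,*

$$T_B^*=\Theta(\delta^d/\varepsilon^d),\qquad T_U^*=\Theta(\delta^{d-1}/\varepsilon^d).$$

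*Consequently*

$$\sup_\mu\frac{T_U^*}{T_B^*}=\Theta\big((1-\rho)^{-(1-1/d)}\big),$$

*and the same holds if the supremum is restricted to positive Lipschitz densities.*

*Proof.* By Theorem 4, it suffices to bound $T_B^*$ from above and $T_U^*$ from below.

For the first bound, use a plan with two classes. The points within $c_0\varepsilon/3$ of the depot have the trivial route and period 1. For the other points, cut $\mathcal A$ into $b^d$ equal cubes, with $b=\lceil3\sqrt d\,\delta/(c_0\varepsilon)\rceil$, and traverse all edges twice. This route has length $L\le C(\delta/\varepsilon)^{d-1}$, and we give it period $3L/(c_0\varepsilon)$. Then $\Lambda\le c_0\varepsilon$, and Lemma 3 gives

$$T_B^*\le C(\delta L/\varepsilon+1/\varepsilon)\le C(\delta/\varepsilon)^d.$$

For the second bound, note that every dyadic cube of side $\ell$ has mass at least $\delta\ell^d$. So (5) with $p=\infty$ gives

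$$\min\{\delta\ell,\ \ell^{1-d}/n^*\}\le C_1\varepsilon.$$

Since $\varepsilon/\delta\le\varepsilon^{1/d}$, for small $\varepsilon$ there is a dyadic side $\ell\in(C_1\varepsilon/\delta,\,2C_1\varepsilon/\delta]$. It yields $n^*\ge c\,\delta^{d-1}/\varepsilon^d$, and (4) applies. For the remaining $\varepsilon$, use $T_U^*\ge\bar s$.

For the last assertion, take $\delta=\varepsilon^{1-1/d}$ and give the mass near the depot a smooth density. ∎

7.2. *The possible pairs of exponents.* The distribution in Theorem 5 changes with the load. Our last result shows that fixed distributions realize every pair of exponents that Theorem 4 allows.

**Theorem 6.** *A pair $(\theta_B,\theta_U)$ occurs for some distribution on $\mathcal A$ if and only if*

$$1\le\theta_B\le\theta_U\le1+\frac{d-1}d\,\theta_B.\tag{10}$$

*Each such pair occurs for a distribution for which both upper limits are limits.*

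*Proof.* Necessity follows from Lemma 1 and Theorem 4. A point mass at the depot gives $(1,1)$, by Lemmas 1 and 3.

For the other pairs, fix $b\in(1,d]$ and put $r=2^{-d/b}\le\frac12$. Start from $\mathcal A$, and repeatedly replace each cube by the $2^d$ cubes at its corners whose side is $r$ times as long. Generation $k$ consists of $r^{-bk}$ cubes of side $r^k$. By Theorem 3, the self-similar measure with equal weights gives the pair $(b,b)$.

Next fix $a>0$. For every $k\ge0$, place an atom of mass $y_k=(1-r^a)r^{(a+b)k}$ at the center of each cube of generation $k$. These masses sum to 1. We claim that

$$\lim_{\rho\to1}\frac{\log T_p^*}{\log(1/\varepsilon)}=\max\{1,\vartheta\},\qquad\vartheta=\frac{a+b-au}{1+a}.\tag{11}$$

Constants may now depend on $a$ and $b$.

Consider the dyadic cubes of side $\ell$, where $r^k\le\ell<r^{k-1}$. The measure is the sum of the atoms of generations below $k$ and of $r^{-bk}$ pieces of mass $r^{(a+b)k}$, each of which meets at most $3^d$ of these cubes. Since $y\mapsto y^q$ is subadditive,

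$$\sum_Q\mu(Q)^q\le3^d\sum_{j\le k}r^{j(q(a+b)-b)}.$$

At $q=1-1/(\theta+u)$ this gives $D(q)\le\max\{0,\,a+b-a(\theta+u)\}$, which is at most $\theta$ when $\theta\ge\vartheta$. Theorem 2 now gives the upper bound in (11).

For the lower bound, the atoms of generation $k$ form a separated family with distances $r^k$. If $(y_k,r^k)$ is light for $n^*$, then Proposition 1 gives $r^{(1+a)k}\le C_2\varepsilon$ for a constant $C_2$. For small $\varepsilon$, let $k$ be the largest integer for which this inequality fails. Then $(y_k,r^k)$ is heavy, and

$$n^*\ge r^{-(a+b+u)k}\ge c\,\varepsilon^{-(a+b+u)/(1+a)}.$$

By (4), $T_p^*\ge c\,\varepsilon^{-\vartheta}$. Together with Lemma 1, this proves (11).

Finally, let a pair satisfy (10) with $\theta_B<\theta_U$. Then $\theta_U-\theta_B\le1-\theta_B/d<1$. Define $a$ by $a/(1+a)=\theta_U-\theta_B$, and put $b=(1+a)\theta_B>1$. The last inequality in (10) says exactly that $b\le d$. The value of $\vartheta$ is $\theta_B$ at $u=1$ and $\theta_U$ at $u=0$, as required. ∎

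*Remark.* For $d=b=2$ the atoms are the centers of the dyadic squares, and the $j$th largest has mass of order $j^{-1-a/2}$. As $a$ runs over $(0,1]$, these rank–size laws trace the upper edge of the triangle (10). The case $a=1$ is the example of Section 1.2.

## 8. Conclusions

For a fixed smooth density, unbiased service costs a constant factor in heavy traffic. For general demand it can cost a power of $1/(1-\rho)$. Under our assumptions the largest possible power is $1-1/d$, and the upper exponents of both system times can be read from the Rényi dimensions of the distribution.

We have determined orders of growth and not leading constants. It would be interesting to know whether $(1-\rho)^{\theta}T_p^*$ converges for self-similar demand, and what the best power of the logarithm in Theorem 1 is.
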